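# On the growth rates of sample compression schemes

Claude

*Autonomous unpublished manuscript*

## Abstract

David, Moran and Yehudayoff proved a dichotomy for multiclass categorization: the size needed to compress $m$ examples is either linear in $m$ or at most roughly $\log m$. Constant size and logarithmic size are both known to occur. We study what lies between them.

We first characterize the slow rates. A function $1\le f(m)\le(\log m)^{O(1/\log\log\log m)}$ is the optimal compression size of some class if and only if, up to constant factors, $f(m)$ is nondecreasing and $f(m)/\log m$ is nonincreasing. The classes we construct are countable and have DS dimension one.

We then ask how much compressing short samples says about long ones. If every sample of at most $g$ examples compresses to a single example, and $g$ is large, then $m$ examples compress to $(\log m)^{O(1/g)}$. The exponent is optimal up to a constant factor.

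In particular:

- There are continuum many compression rates, so the dichotomy cannot be refined to a finite or countable list.
- The optimal size can tend to infinity arbitrarily slowly.
- The same rates occur for agnostic compression, approximate compression, and partial concept classes.

## 1 Introduction

How fast can the size of an optimal sample compression scheme grow with the length $m$ of the sample? David, Moran and Yehudayoff [6, Section 3.2.3] found a large gap under the zero/one loss. A learnable class has a scheme of size $O(\log m\log\log m)$, and every other class requires size $\Omega(m)$. They compared this to the gap between polynomial and exponential growth functions.

The two ends of the learnable side are now understood. Classes of finite graph dimension have schemes of constant size [11, 6]. Alon, Hanneke, Holzman and Moran [1] gave learnable partial classes that require size $(\log m)^{1-o(1)}$, and Pabbaraju [12] transferred this to multiclass categorization. More recently, he showed that the worst case over classes of DS dimension $d$ is $\Theta(d\log m)$ [13, 14].

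These results concern the easiest and the hardest classes. We know of no earlier class whose optimal size was shown to be both unbounded and $o(\log m)$. One might therefore expect a second gap, just above the constants. We show that there is none, and determine exactly which slow rates occur.

**Slow rates (Section 3).** Boosting imposes one constraint. A scheme for $n$ examples gives a scheme for $n^T$ examples that is $O(T)$ times larger, so the optimal size divided by $\log m$ is essentially nonincreasing. Our main result is that, up to $(\log m)^{O(1/\log\log\log m)}$, this and monotonicity are the only constraints. It has the following applications.

(i) The functions $(\log\log m)^a$ for $a>0$, the function $2^{\sqrt{\log\log m}}$, and $\log^*m$ are all optimal compression sizes. There is no slowest unbounded one.

(ii) All the examples have DS dimension one. Thus the parameter that governs sample complexity [4, 13] does not distinguish between any of these rates.

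(iii) The optimal size of $\epsilon$-approximate compression, as a function of $1/\epsilon$, can be any of these rates.

**Powers of the logarithm (Section 4).** The dichotomy is proved by turning a scheme for one sample length into a scheme for all lengths. Suppose that samples of length at most $g$ compress to a single example. Boosting then gives size $O(\log m/\log g)$. We show that the true worst case is $(\log m)^{\Theta(1/g)}$. So boosting can be improved polynomially here, but no finite $g$ guarantees bounded compression. We do not determine the exact rates in this range.

**Oriented graphs.** In our classes, each domain point carries the labels of some other points. An oriented graph specifies which labels are withheld, and compression becomes a domination problem in this graph. Sparse random graphs have the required behaviour on large vertex sets. However, they contain every small tournament, and this alone would force logarithmic size. We exclude these tournaments by taking the random graph inside a blow-up of an explicit graph with no short directed cycles.

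## 2 Preliminaries

Logarithms are in base two. We use the Chernoff bound in the following form: a sum of independent indicators with mean at most $\mu$ is at least $x$, for $x\ge\mu$, with probability at most $(e\mu/x)^x$.

### Compression schemes and rates

Let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$. A sample is a finite sequence of examples $(x,y)$. It is *realizable* if some $h\in\mathcal H$ is consistent with it.

A *message* from a sample $S$ is a pair $(S',b)$, where $S'$ is a sequence of examples appearing in $S$ and $b$ is a bit string. Its size is $|S'|+|b|$. A *sample compression scheme* [10] consists of a map $\kappa$ from samples to their messages and a map $\rho$ from messages to functions $\mathcal X\to\mathcal Y$, such that $\rho(\kappa(S))$ is consistent with $S$ whenever $S$ is realizable. Its *size* $k(m)$ is the largest size of $\kappa(S)$ over realizable samples of length at most $m$.

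As in [1, 12], the examples in $S'$ may be reordered and repeated. In [6] they must form a subsequence of $S$. Call a scheme *plain* if $S'$ is a subsequence, $b$ is empty, and $\rho$ ignores the order. Our examples have plain schemes, and our lower bounds hold for all schemes, so the examples work under either convention.

A class has *compression rate* $f$ if it has a scheme of size $O(f(m))$ and every scheme for it has size $\Omega(f(m))$. Both bounds are required for all large $m$.

A nonempty finite set $P\subseteq\mathcal Y^d$ is a *pseudo-cube* if for every $p\in P$ and $i\le d$, some element of $P$ differs from $p$ exactly in coordinate $i$. The *DS dimension* of $\mathcal H$ is the largest $d$ for which the restriction of $\mathcal H$ to some $d$ points contains a pseudo-cube [5, 4].

### Guards and extendable graphs

All graphs are finite, nonempty and directed, and all cycles and walks are directed. A graph is *oriented* if it has no cycle of length one or two. A vertex $v$ is a *common out-neighbour* of a set $K$ if $u\to v$ for every $u\in K$.

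Let $U$ be a nonempty vertex set in an oriented graph. A set $K\subseteq U$ *guards* $U$ if $K$ has no common out-neighbour in $U$. Let $\gamma(U)$ be the minimum size of such a set. Since there are no loops, $1\le\gamma(U)\le|U|$. For a family $\mathcal G$ of oriented graphs, let $\gamma_{\mathcal G}(m)$ be the maximum of $\gamma(U)$ over sets of at most $m$ vertices in members of $\mathcal G$.

A graph is *$k$-extendable* if every set of at most $k$ vertices has a common out-neighbour. After reversing the edges, this is Schütte's property, studied by Erdős [7].

## 3 Slow rates

Section 3.1 states the characterization. Section 3.2 reduces the construction of classes to the construction of graphs, and Section 3.3 supplies the graphs. Section 3.4 gives applications.

### 3.1 Slow rates are exactly the tame functions

Call $\varphi:[1,\infty)\to[1,\infty)$ *tame* if $\varphi(s)$ is nondecreasing and $\varphi(s)/s$ is nonincreasing.

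**Theorem 3.1 (Characterization).** *Suppose that $1\le f(m)\le(\log m)^{O(1/\log\log\log m)}$ for large $m$. The following are equivalent.*

1. *Some class has compression rate $f$.*
2. *Some countable class of DS dimension one has compression rate $f$.*
3. *$f(m)=\Theta(\varphi(\log m))$ for a tame function $\varphi$.*

Both directions hold more generally. The first is the boosting argument of [8, 6], with the accuracy of the weak hypotheses taken into account. Its proof is in Appendix A.

**Theorem 3.2 (Rates are tame).** *If a class has compression rate $f$, with $1\le f(m)=O(m^{1/5})$, then $f(m)=\Theta(\varphi(\log m))$ for a tame function $\varphi$.*

The main content is the converse.

**Theorem 3.3 (Tame functions are rates).** *Let $\varphi$ be tame and unbounded, and write $\varphi(s)=s^{\alpha(s)}$ for $s>1$. Suppose there is a constant $C$ such that for all large integers $s$,*
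$$\alpha(s)\le\tfrac15\qquad\text{and}\qquad \lambda^{10\alpha(s)}\le C\varphi(\lambda)\quad\text{for all }1\le\lambda\le\log s. \tag{1}$$
*Then there is a countable class of DS dimension one with the following properties.*

1. *It has a plain scheme of size at most $(C+14)\varphi(\log m)$ for $m\ge2$.*
2. *For all large $m$, every scheme that is correct on the realizable samples of length at most $m$ must, on one of them, keep at least $\varphi(\log m)/4$ examples or use more than $\sqrt m$ bits.*

*Proof of Theorem 3.1.* Item 2 implies item 1, and item 1 implies item 3 by Theorem 3.2. Assume item 3. If $\varphi$ is bounded, take two distinct hypotheses on a single point. Otherwise, substituting $m=2^s$ gives $\alpha(s)=O(1/\log\log s)$. For $\lambda\le\log s$ we get $\lambda^{10\alpha(s)}=O(1)$, so (1) holds and Theorem 3.3 applies. ∎

### 3.2 From graphs to hypothesis classes

**Lemma 3.4.** *For every nonempty countable family $\mathcal G$ of oriented graphs there is a countable class $\mathcal H_{\mathcal G}$ of DS dimension one with the following properties.*

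1. *It has a plain scheme of size at most $\gamma_{\mathcal G}(m)$.*
2. *Suppose that $m\ge2^{18}$ and that $\mathcal G$ contains a $k$-extendable graph with at most $m^{1/3}$ vertices. Then every scheme that is correct on the realizable samples of length at most $m$ must, on one of them, keep more than $k$ examples or use more than $\sqrt m$ bits.*

We define each hypothesis on part of the domain and fill in the rest with a label of its own. This way of making a partial class total is taken from [12].

*Proof.* A *block* is a pair $(G,r)$ with $G\in\mathcal G$ and $r\ge1$. Its *slots* are the pairs $(u,a)\in V(G)\times[r]$. Slot $(u,a)$ *sees* slot $(v,b)$ if
$$u\ne v\ \text{ and }\ u\not\to v,\qquad\text{or}\qquad u=v\ \text{ and }\ a<b.$$
No slot sees itself. Since $G$ is oriented, of any two distinct slots at least one sees the other.

Let $y$ assign a bit to every slot of the block. For a slot $p$, define the point
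$$x_p(y)=\bigl(G,\ r,\ p,\ (y_q)_{q\text{ seen by }p}\bigr).$$
The domain consists of all such points, over all blocks. The hypothesis $h_{G,r,y}$ maps each $x_p(y)$ to $y_p$, and maps every other point to the *private label* $\langle G,r,y\rangle$. Let $\mathcal H_{\mathcal G}$ be the set of these hypotheses.

**Dimension.** Suppose the restriction to two points $x\ne x'$ contains a pseudo-cube. A private label in one coordinate determines the other coordinate, so it cannot occur in the pseudo-cube. The pseudo-cube is therefore $\{0,1\}^2$. It follows that $x$ and $x'$ have distinct slots in the same block. One of these slots, say that of $x$, sees the other. Whenever both labels are binary, the label of $x'$ equals the bit recorded in $x$. This leaves at most two binary patterns, a contradiction.

Projections of pseudo-cubes are pseudo-cubes, so the dimension is at most one. It equals one because every point receives both labels $0$ and $1$.

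**Upper bound.** Let $S$ be a nonempty sample consistent with $h_{G,r,y}$. If $S$ contains the private label, keep one example with this label and reconstruct $h_{G,r,y}$.

Otherwise every example has the form $(x_p(y),y_p)$. Let $U$ be the set of vertices occurring in these slots, and let $K$ be a smallest set that guards $U$. For each $u\in K$, keep an example whose slot $(u,a)$ has the smallest $a$ present in $S$. A kept example displays the bit of its own slot and the bits of all slots it sees. On a point with slot $q$, the reconstruction outputs $1$ if some kept example displays $1$ for $q$, and outputs $0$ otherwise.

Let $(v,b)$ be the slot of an example in $S$. Some $u\in K$ satisfies $u\not\to v$. If $u\ne v$, the slot kept for $u$ sees $(v,b)$. If $u=v$, that slot equals $(v,b)$ or sees it. So $y_{(v,b)}$ is displayed. All displayed bits agree with $y$, and the reconstruction is correct.

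**Lower bound.** Let $G$ be $k$-extendable with $M\le m^{1/3}$ vertices, and note that $k<M$. Put $r=\lfloor m/M\rfloor$ and choose $y$ uniformly at random in the block $(G,r)$. Let $S_y$ list the $rM\le m$ examples $(x_p(y),y_p)$.

A *template* is a sequence of at most $k$ slots together with a string of at most $\sqrt m$ bits. Together with $y$, it determines a message from $S_y$. Fix a template, and let $v$ be a common out-neighbour of the vertices of its slots. None of these slots equals or sees a slot of $v$. Hence, once we condition on all bits outside the slots of $v$, the message and its reconstruction $h$ are fixed.

Now reveal $y_{(v,r)},y_{(v,r-1)},\dots,y_{(v,1)}$ in this order. The point $x_{(v,a)}(y)$ is determined before its label is revealed. So $h$ is correct on all $r$ of these examples with probability $2^{-r}$.

There are at most $(m+1)^k2^{\sqrt m+1}$ templates. For $m\ge2^{18}$,
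$$k\log(m+1)+\sqrt m+1\le m^{1/3}\log(m+1)+\sqrt m+1<m^{2/3}-1\le r.$$
By the union bound, there is a $y$ for which no template reconstructs $S_y$. ∎

**Remark.** There are $k$-extendable tournaments with $O(k^22^k)$ vertices [7]. Lemma 3.4 thus recovers the $\Omega(\log m)$ bound for DS dimension one from [13, 14], without going through the Alon–Saks–Seymour problem.

### 3.3 Graphs with prescribed guard numbers

First, forbidding short cycles makes every set easy to guard. The case of $2$-extendable graphs appears in Korándi and Sudakov [9, Theorem 4]. The proof combines graph powers, as in [3], with the halving argument of [7].

**Lemma 3.5.** *If a graph has no cycle of length at most $2j$, where $j\ge1$, then every nonempty vertex set $U$ satisfies $\gamma(U)\le(\log|U|)^{1/j}+1$.*

*Proof.* Let $k=\gamma(U)-1$, and assume $k\ge1$. The graph induced on $U$ is $k$-extendable. Write $u\Rightarrow v$ if there is a walk of length exactly $j$ from $u$ to $v$ inside $U$. The graph $(U,\Rightarrow)$ is oriented, since there are no closed walks of length $j$ or $2j$. It is also $k^j$-extendable: split the given vertices into groups of at most $k$, replace each group by a common out-neighbour, and do this $j$ times.

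Every nonempty set $W$ in an oriented graph contains a vertex with fewer than $|W|/2$ out-neighbours in $W$. Starting from $W=U$ in $(U,\Rightarrow)$, repeatedly choose such a vertex and replace $W$ by its out-neighbourhood in $W$. By extendability, $W$ is still nonempty after $k^j$ steps. Hence $k^j\le\log|U|$. ∎

Second, we need extendable graphs with no short cycles. Anbalagan, Huang, Lovett, Norin, Vetta and Wu [3] derived their existence from a theorem of Haight in additive number theory. The number of vertices is crucial for us, so we give a direct construction. Each vertex has a name and records the names of its recent ancestors.

**Lemma 3.6.** *For all integers $k,g\ge2$ there is a $k$-extendable graph with at most $2^{2gk^g}$ vertices and no cycle of length at most $g$.*

*Proof.* Let $N=2k^g$. A vertex is a tuple $(A_0,\dots,A_{g-1})$ of subsets of $[N]$ with $|A_0|=1$ and $|A_i|\le k^i$. There are at most $2^{gN}$ vertices. Put $u\to v$ if
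$$A_i(u)\subseteq A_{i+1}(v)\quad(0\le i\le g-2)\qquad\text{and}\qquad A_i(u)\cap A_0(v)=\emptyset\quad(0\le i\le g-1).$$

Suppose $v_0\to\dots\to v_{\ell-1}\to v_0$ with $1\le\ell\le g$. The first condition gives $A_0(v_0)\subseteq A_{\ell-1}(v_{\ell-1})$. This contradicts the second condition for the last edge.

Given a set $K$ of at most $k$ vertices, put $A_{i+1}=\bigcup_{u\in K}A_i(u)$ for $0\le i\le g-2$. The vertices of $K$ mention at most $k+k^2+\dots+k^g<N$ elements. Let $A_0$ consist of an element they do not mention. The resulting tuple is a common out-neighbour of $K$. ∎

For $k=2$, this shows that the bound $2\log\log n$ of [9], on the length of a shortest cycle in a $2$-extendable graph with $n$ vertices, is tight up to a factor of $2+o(1)$.

The exponents in Lemmas 3.5 and 3.6 do not match. The next lemma gets around this by random sparsification, after which Lemma 3.5 is needed only for sets of $O(k)$ vertices. Its proof is in Appendix B.

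**Lemma 3.7.** *Let $k\ge4$, $j\ge1$ and $t\ge k^{3j}$ be integers. There is a $k$-extendable oriented graph with at most $2^{3kt}$ vertices in which every nonempty vertex set $U$ satisfies*
$$\gamma(U)\le\frac{2\log|U|}{t}+2+\bigl(\log\min\{|U|,16k\}\bigr)^{1/j}.$$

*Proof of Theorem 3.3.* For every large integer $s$, put
$$k=\lfloor\varphi(s)\rfloor,\qquad j=\Bigl\lfloor\frac1{5\alpha(s)}\Bigr\rfloor,\qquad t=\Bigl\lfloor\frac s{3k}\Bigr\rfloor .$$
Then $k\ge4$, $j\ge1$, $1/j\le10\alpha(s)$ and $k^{5j}\le s$. It follows that $t\ge k^{3j}$, $t\ge s/(6k)$ and $16k\le s$. Let $G_s$ be the graph from Lemma 3.7. It has at most $2^s$ vertices. Let $\mathcal G$ be the family of these graphs, and take the class $\mathcal H_{\mathcal G}$.

For the upper bound, let $U\subseteq V(G_s)$ with $2\le|U|\le m$; singletons have guard number one. Put $\lambda=\log|U|\le s$. By tameness,
$$\frac{2\lambda}{t}\le12\lambda\,\frac{\varphi(s)}s\le12\varphi(\lambda).$$
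The number $\lambda'=\log\min\{|U|,16k\}$ lies in $[1,\log s]$, so (1) gives
$$(\lambda')^{1/j}\le(\lambda')^{10\alpha(s)}\le C\varphi(\lambda')\le C\varphi(\lambda).$$
Thus $\gamma_{\mathcal G}(m)\le(C+14)\varphi(\log m)$, and item 1 follows from Lemma 3.4.

For the lower bound, let $m$ be large and $s=\lfloor(\log m)/3\rfloor$. The graph $G_s$ is $\lfloor\varphi(s)\rfloor$-extendable and has at most $m^{1/3}$ vertices. By Lemma 3.4, a scheme that uses at most $\sqrt m$ bits must sometimes keep at least
$$\lfloor\varphi(s)\rfloor+1>\varphi(s)\ge\frac{s}{\log m}\,\varphi(\log m)\ge\frac{\varphi(\log m)}4$$
examples. ∎

### 3.4 Applications

#### 3.4.1 Continuum many rates

A function that satisfies the tameness conditions for $s\ge s_0$ becomes tame when it is made constant on $[1,s_0]$. By Theorem 3.1, each of
$$(\log\log m)^a\quad(a>0),\qquad 2^{(\log\log m)^\beta}\quad(0<\beta<1)$$
is therefore a compression rate. Distinct parameters give inequivalent rates.

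Theorem 3.3 reaches beyond the range of Theorem 3.1. Condition (1) also holds when $\alpha$ eventually decreases to zero and $\alpha(s)\le\alpha(\log s)/10$ for large $s$. Indeed, for large $\lambda\le\log s$ we then have $10\alpha(s)\le\alpha(\lambda)$, and bounded values of $\lambda$ are absorbed in $C$. So $(\log m)^{1/\log^{(r)}m}$ is a compression rate for every fixed $r\ge3$, where $\log^{(r)}$ is the $r$-fold logarithm.

#### 3.4.2 There is no slowest unbounded rate

Take any sequence with $s_1=1$ and $s_i\ge i\,s_{i-1}$, and put
$$\varphi(s)=\sup_i\ i\cdot\min\{1,s/s_i\}.$$
This function is tame and lies between $i$ and $i+1$ on $[s_i,s_{i+1}]$. It is $O(\log s)$, so Theorem 3.1 applies. The sequence may grow as fast as we like. Hence every function that tends to infinity eventually exceeds some unbounded compression rate. The choice $s_i=i\,2^{s_{i-1}}$ gives the rate $\log^*m$.

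#### 3.4.3 Agnostic, approximate and partial variants

Let $\mathcal H$ be a class from Theorem 3.3.

Under the zero/one loss, a scheme can be made agnostic without increasing its size [6, Theorem 3.3]. An agnostic scheme is in particular an ordinary one. So the agnostic compression rate of $\mathcal H$ is also $\varphi(\log m)$.

An *$\epsilon$-approximate* scheme may err on an $\epsilon$ fraction of each realizable sample [6]. For $\mathcal H$, its optimal size over samples of all lengths is $\Theta(\varphi(\log(1/\epsilon)))$ as $\epsilon\to0$. The upper bound is Lemma A.1 with the uniform distribution and $n=\lceil\epsilon^{-2}\rceil$. The lower bound holds because such a scheme is exact on samples of length less than $1/\epsilon$.

Finally, replace every private label by "undefined". This gives a partial concept class of VC dimension one in the sense of [1]. The same bounds hold for it, because the hard samples use only the labels $0$ and $1$. For comparison, the general bound on $\epsilon$-approximate compression of partial classes of VC dimension $d$ is $O(d\log(1/\epsilon))$ [2, Theorem 4.6].

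## 4 Powers of the logarithm

Call a class *$g$-locally one-compressible* if there is a map $\rho$ from single examples to functions $\mathcal X\to\mathcal Y$ with the following property: every nonempty realizable sample of length at most $g$ contains an example $z$ such that $\rho(z)$ is consistent with the sample. We determine the worst-case compression size of such classes, up to a constant factor in the exponent.

### 4.1 Short samples do not certify bounded compression

**Theorem 4.1.** *For every $g\ge2$ there is a countable $g$-locally one-compressible class of DS dimension one for which every scheme has size at least $\frac14(\log m)^{1/g}$ for all large $m$. The class has a plain scheme of size at most $(\log m)^{1/\lfloor g/2\rfloor}+1$.*

*Proof.* Let $\mathcal G$ consist of the graphs of Lemma 3.6, for this $g$ and all $k\ge2$, and take $\mathcal H_{\mathcal G}$. A set of at most $g$ vertices spans no cycle, so one of its vertices has no out-neighbour in it. The scheme of Lemma 3.4 thus keeps one example from each nonempty sample of length at most $g$. The upper bound for general $m$ follows from Lemma 3.5.

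For the lower bound, put $k=\lfloor(\log m/(6g))^{1/g}\rfloor$. The corresponding graph has at most $m^{1/3}$ vertices. By Lemma 3.4, the size is at least $k+1\ge\frac14(\log m)^{1/g}$, since $(6g)^{1/g}\le4$. ∎

Taking $g=2\lceil1/a\rceil$ shows that for every $0<a\le1$, some class has optimal size between $\Omega((\log m)^{a/4})$ and $O((\log m)^a)$.

### 4.2 Boosting is not optimal

The next theorem applies to arbitrary classes, and shows that the exponent in Theorem 4.1 has the right order.

**Theorem 4.2.** *Let $j\ge1$. Every $80j$-locally one-compressible class has a scheme of size at most $2(\log m)^{1/j}+2$.*

The reconstruction is a majority vote. If every short vote failed, the examples on which the votes fail could be arranged in a tree of depth $j$ with many leaves. We show that this would create a short cycle of mistakes.

*Proof.* A sample of length one is kept whole. Let $U$ be the set of examples in a realizable sample of length $m\ge2$. Put $z\to z'$ if $\rho(z)$ errs on $z'$. This graph has no cycle of length at most $80j$, because the examples on such a cycle would violate the assumption.

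Let $q=\lfloor(\log m)^{1/j}\rfloor+1$, so that $q\ge2$ and $q^j>\log m$. It suffices to find a sequence of $2q$ examples in $U$ such that every $z'\in U$ receives an edge from fewer than $q$ of its entries. The majority vote of the corresponding functions is then correct on $U$. Suppose that no such sequence exists, so that
$$\text{in every sequence of }2q\text{ examples, some }q\text{ entries have a common out-neighbour.}\tag{2}$$
Write $u\Rightarrow v$ if there is a walk of length exactly $j$ from $u$ to $v$.

**In every long sequence, a third of the entries reach one vertex.** Define $N_0=1$ and $N_{i+1}=q(N_i+1)$. We claim that every sequence of length $N_i$ has $q^i$ entries with walks of length $i$ to one common vertex. This is clear for $i=0$.

Given $N_{i+1}$ entries, use (2) repeatedly to remove a group of $q$ entries with a common out-neighbour. This is possible while at least $2q$ entries remain, so it produces $N_i$ disjoint groups. The induction hypothesis, applied to the sequence of their out-neighbours, proves the claim.

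Since $N_j\le3q^j$, we conclude that
$$\text{every sequence of length }3q^j\text{ has }q^j\text{ entries }u\text{ with }u\Rightarrow v\text{ for the same }v.\tag{3}$$

**A random sequence violates (3).** We first show that for every distribution $\nu$ on $U$, some $u$ satisfies $\nu\{v:u\Rightarrow v\}\le1/17$. Suppose not, and draw $80$ independent elements from $\nu$. Since $80(16/17)^{79}<1$, with positive probability each of them has a $\Rightarrow$-edge to one of the others. This gives a $\Rightarrow$-cycle of length at most $80$, and hence a $\to$-cycle of length at most $80j$, which is impossible.

By the minimax theorem, there is a distribution $\mu$ on $U$ with $\mu\{u:u\Rightarrow v\}\le1/17$ for every $v$. Draw $3q^j$ independent elements from $\mu$. For a fixed $v$, the probability that at least $q^j$ of them satisfy $u\Rightarrow v$ is at most
$$(3e/17)^{q^j}<2^{-q^j}<1/m.$$
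A union bound over $v\in U$ contradicts (3). ∎

## 5 Discussion and further research

The gap found in [6] separates learnable classes from unlearnable ones. No similar gap separates bounded from unbounded compression. Throughout the range of Theorem 3.1, every rate compatible with boosting is attained.

Our characterization stops short of the fixed powers of $\log m$. We do not know whether $(\log m)^a$ is a compression rate for any particular $0<a<1$. A first case is the following question: must a $k$-extendable oriented graph with no directed triangle have $2^{k^{2-o(1)}}$ vertices?

It is also natural to ask whether Theorem 4.2 extends to schemes that keep a bounded number of examples from short samples. If it does, with an exponent tending to zero as the sample length $g$ grows, then tameness is not sufficient in the range of powers of $\log m$.

Finally, the proof of Theorem 3.2 uses the order of the kept examples. Under the subsequence convention of [6], our examples are unaffected, but recording that order costs a logarithmic factor. We do not know whether tameness is exactly necessary under that convention.

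## Appendix A: Rates are tame

We start with the generalization argument of [10], in the form we need.

**Lemma A.1.** *Let $(\kappa,\rho)$ be a scheme of size $k(\cdot)$, and let $n$ be sufficiently large with $k(n)\le n^{1/4}$. For every realizable sample $S$ and every distribution $\mathcal D$ on its examples, some message from $S$ of size at most $k(n)$ has a reconstruction with $\mathcal D$-error at most $n^{-1/2}$.*

*Proof.* Write $k=k(n)$ and draw $n$ independent examples from $\mathcal D$. Fix a sequence of at most $k$ positions and a string of at most $k$ bits. The corresponding reconstruction is independent of the examples in the other positions. So the probability that it has error above $n^{-1/2}$ and is consistent with all $n$ examples is at most $e^{-(n-k)/\sqrt n}$.

There are at most $(n+1)^k2^{k+1}$ choices, so for large $n$, with positive probability none of these events occurs. The drawn sample is realizable, and its own compression is then the required message. ∎

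*Proof of Theorem 3.2.* Fix a scheme of size $k(m)=O(f(m))$. Choose $n_0\ge256$ so that Lemma A.1 applies to all $n\ge n_0$, and define
$$\varphi(s)=\inf_{n\ge n_0}\,(k(n)+1)\Bigl(1+\frac s{\log n}\Bigr).$$
An infimum of tame functions is tame. Taking $n=m$ shows that $\varphi(\log m)=O(f(m))$. It remains to build a scheme of size $O(\varphi(\log m))$, since the definition of a rate then gives $f(m)=O(\varphi(\log m))$.

Let $S$ be realizable of length $m\ge2$. Choose $n\ge n_0$ that attains the infimum at $s=\log m$ within a factor of two. By Lemma A.1 and the minimax theorem, there is a distribution on messages from $S$ of size at most $k(n)$ under which each example of $S$ is misclassified with probability at most $n^{-1/2}$.

Draw $T=\lfloor8\log m/\log n\rfloor+1$ such messages independently. The probability that at least half of them misclassify a fixed example is at most
$$2^Tn^{-T/4}\le n^{-T/8}<1/m.$$
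So for some choice of the messages, the majority vote is consistent with $S$.

Concatenate these messages, recording the two lengths of each in unary. The total size is at most
$$3(k(n)+1)T\le48\varphi(\log m).$$
The new reconstruction separates the messages, applies $\rho$ to each, and takes the majority. It needs neither $n$ nor $m$. For samples of length at most one, use $T=1$ and the original message. ∎

## Appendix B: Proof of Lemma 3.7

Let $G_0$ be the graph of Lemma 3.6 with $g=2j$. Since $4jk^{2j}\le k^{3j}\le t$, it has at most $2^t$ vertices. Note also that $t\ge64$.

Put $n=2^{2kt}$ and $p=2^{-t}$. Define a random graph $G$ on $V(G_0)\times[n]$ as follows. For every edge $u\to v$ of $G_0$ and all $a,b\in[n]$, include the edge $(u,a)\to(v,b)$ independently with probability $p$. The graph $G$ has $M\le2^{3kt}$ vertices. A cycle in $G$ projects to a closed walk in $G_0$, so $G$ has no cycle of length at most $2j$. In particular, it is oriented.

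**Extendability.** Fix a nonempty set of at most $k$ vertices, and let $v$ be a common out-neighbour of their projections in $G_0$. Each of the $n$ vertices $(v,b)$ is a common out-neighbour of the set with probability at least $p^k$, independently of the others. So $G$ fails to be $k$-extendable with probability at most
$$M^k(1-p^k)^n\le2^{3k^2t}\exp(-2^{kt})<\tfrac12 .$$

**Sparsity.** Put $\Delta(w)=\max\{16k,\,2^{-t/2}w\}$. A fixed set of $w$ vertices spans at most $pw^2$ edges in expectation. By the Chernoff bound, it spans at least $w\Delta(w)$ edges with probability at most
$$\Bigl(\frac{epw}{\Delta(w)}\Bigr)^{w\Delta(w)}\le\bigl(e2^{-t/2}\bigr)^{w\Delta(w)}\le2^{-tw\Delta(w)/4}\le2^{-4ktw}.$$
The sum over all nonempty sets is at most
$$\sum_{w\ge1}M^w2^{-4ktw}\le\sum_{w\ge1}2^{-ktw}<\tfrac12.$$

We may therefore fix a $k$-extendable $G$ in which every nonempty set $W$ contains a vertex with fewer than $\Delta(|W|)$ out-neighbours in $W$.

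**Guarding.** Given $U$, start with $W=U$. While $|W|>16k$, select a vertex of $W$ with fewer than $\Delta(|W|)$ out-neighbours in $W$, and replace $W$ by the set of these out-neighbours. Every step except possibly the last shrinks $W$ by a factor of at least $2^{t/2}$. So there are at most $2\log|U|/t+1$ steps.

At the end, $W$ is exactly the set of common out-neighbours in $U$ of the selected vertices, and $|W|\le\min\{|U|,16k\}$. If $W$ is empty, the selected vertices guard $U$. Otherwise, add a set that guards $W$. By Lemma 3.5, at most $(\log|W|)^{1/j}+1$ further vertices suffice. The union guards $U$ and has the stated size. ∎
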